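\documentclass[fleqn]{article}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp maximal convergence and corrected Faber--Walsh polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $E$ be a union of $N$ disjoint simply connected compact sets, none a single point, and let $m_1\le\dots\le m_N$ be the exponents of its lemniscatic domain. We prove that a function analytic and bounded by $1$ inside the Green level curve of index $R$ can be approximated on $E$ by a polynomial of degree at most $n$ with error at most $CR^{-(n+1-\kappa)}$, where $\kappa=\sum_{l=2}^N(m_1+\dots+m_l)^{-1}$ and $C$ depends only on $m_1$. No smoothness or separation of the components is needed. For rationally independent exponents, $\kappa$ cannot be lowered. We also show that a change in the lower half of their coefficients turns the Faber--Walsh polynomials into a basis with norms of optimal order, and that there are projections of norm $O(\log n)$ from $C(E)$ onto the polynomials of degree at most $n$. In these two results the constants depend only on the lemniscatic domain and, for the basis, on the chosen sequence of foci.
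\end{abstract}

\section{Introduction}

Let $f$ be analytic inside the level curve of index $R>1$ of the Green's function of a compact set $E$. By the Bernstein--Walsh theorem, the error of best polynomial approximation to $f$ on $E$ decays at least like $R^{-n}$ in the sense of $n$th roots~\cite{Walsh1969}. For sets with several simply connected components, Walsh realized this \emph{maximal convergence} by a series in the Faber--Walsh polynomials~\cite{Walsh1958}, which he built from his conformal map onto a lemniscatic domain~\cite{Walsh1956}.

S\`ete and Liesen~\cite{SL} proved that the normalized Faber--Walsh polynomials are asymptotically optimal, again in the sense of $n$th roots. In their experiments the asymptotic rate was visible from the first few degrees on, even for components that nearly touch. An $n$th root statement cannot explain this, and it does not tell which degree is needed for a given accuracy. For that one needs bounds valid for every $n$, with constants that survive when $R$ tends to $1$, when a gap closes, or when the boundary becomes rough.

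Such bounds are known for special sets. For a disk and $|f|\le1$ the worst error is exactly $R^{-n-1}$~\cite{Babenko}. For a convex set the Faber series gives $2R^{-n}/(R-1)$; see~\cite{BR,KP}. For an arbitrary continuum the estimates of K\"ovari and Pommerenke~\cite{KP} lose a power of $n$, and Gaier~\cite{Gaier} showed that Faber polynomials can grow like a power even for a quasidisk. For several components, Widom~\cite{Widom} obtained precise asymptotics of extremal polynomials when the boundary is smooth, and Christiansen, Simon and Zinchenko~\cite{CSZ} bounded residual polynomials of real sets. For arbitrary finite unions of continua, Andrievskii~\cite{And} showed that the norm of the $n$th Chebyshev polynomial exceeds the $n$th power of the capacity by a factor $O(\log n)$. See~\cite{Bay} for a recent discussion of the question whether this factor is bounded.

In this paper we obtain non-asymptotic bounds for all sets covered by Walsh's theory. Our main result is that, for $|f|\le 1$ inside the level curve, the error is at most
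\[
C\,R^{-(n+1-\kappa)},\qquad \kappa=\frac1{m_1+m_2}+\frac1{m_1+m_2+m_3}+\dots+\frac1{m_1+\dots+m_N},
\]
where $m_1\le\dots\le m_N$ are the exponents of the lemniscatic domain and $C$ depends only on $m_1$. Up to this constant, the sole cost of passing from a disk to $E$ is a delay of $\kappa$ degrees. The delay is $0$ for one component and $1$ for two, and it is best possible when the exponents are rationally independent. The same method compares best approximation on $E$ with best approximation on the lemniscate. It also gives corrected Faber--Walsh polynomials with norms of optimal order, and polynomial projections of norm $O(\log n)$. The constants in these last two results depend on further data of the lemniscatic domain, but not otherwise on $E$. All constants are absolute for $N=1$. We make no attempt to find their numerical values.

Several tools are borrowed. The use of Cauchy transforms of annihilating measures is classical; see~\cite{Lev}. Lemma~\ref{lem:uch} is a form of Uchiyama's lemma~\cite{Nik}. The role of the critical points of the Green's function goes back to Widom~\cite{Widom}, and Faber-type polynomials were corrected by terms of lower degree in~\cite{And}. What we add is a pair of inequalities for the Cauchy transform, one leading outwards and one inwards, which together bound it on a level curve of index $1+O(1/n)$.

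Section~\ref{s:FW} collects Walsh's results. Section~\ref{s:lem} contains the outward inequality, and Section~\ref{s:max} the inward inequality and the main theorem. Corrected Faber--Walsh polynomials are treated in Section~\ref{s:corr} and projections in Section~\ref{s:proj}. In Section~\ref{s:ex} we return to the examples of~\cite{SL} and prove the optimality of $\kappa$.

\section{Lemniscatic domains and Faber--Walsh polynomials}\label{s:FW}

Throughout, $E$ is a union of $N\ge1$ disjoint compact connected sets in $\C$, each with connected complement and none a single point. Its logarithmic capacity is $\mu$.

\begin{theorem}[{\cite{Walsh1956}; see \cite[Theorem~2.1]{SL}}]
There are distinct foci $a_1,\dots,a_N\in\C$ and exponents $m_j>0$ with $\sum m_j=1$ such that $\widehat\C\setminus E$ is mapped conformally onto the complement of
\[
L=\{w\in\C: |U(w)|\le\mu\},\qquad |U(w)|=\prod_{j=1}^N|w-a_j|^{m_j},
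\]
by a function $\Phi(z)=z+O(1/z)$. The set $L$ and the map $\Phi$ are unique.
\end{theorem}

The exponents are the equilibrium measures of the components of $E$; see~\cite[Theorem~2.1]{SS}. We order them increasingly and put
\begin{equation}\label{kappa}
M_l=m_1+\dots+m_l,\qquad \kappa=\sum_{l=2}^N\frac1{M_l}.
\end{equation}
The letters $C,c$ denote positive constants that depend only on $m_1$ and may change from line to line. Note that $N\le 1/m_1$ and $\kappa\le N/m_1$.

Let $\psi=\Phi^{-1}$ and $g=\log(|U|/\mu)$. The Green's function of $\widehat\C\setminus E$ is $g_E=g\circ\Phi$, and we set $g_E=0$ on $E$. We label level sets by $t=\log R$:
\[
\Lambda_t=\{g=t\},\quad L_t=\{g\le t\},\quad \Gamma_t=\{g_E=t\},\quad \Omega_t=\{g_E<t\}.
\]
The function $g$ has $N-1$ critical points $c_1,\dots,c_{N-1}$, counted with multiplicity, and
\begin{equation}\label{grad}
|\nabla g(w)|=\Big|\sum_j\frac{m_j}{w-a_j}\Big|=\frac{\prod_i|w-c_i|}{\prod_j|w-a_j|}\le\frac1{\min_j|w-a_j|}.
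\end{equation}
We call $t>0$ \emph{regular} if $\Lambda_t$ contains no $c_i$. Then $\Lambda_t$ and $\Gamma_t$ consist of mutually exterior analytic Jordan curves, and each curve of $\Lambda_t$ encloses a focus. The harmonic measure of $\Lambda_t$ at infinity is $|\nabla g|\,|dw|/2\pi$.

On a line that avoids the foci, the derivative of $g$ has at most $2N-1$ zeros, so the line meets $\Lambda_t$ at most $2N$ times. Projecting onto both axes we obtain, for every disk $B(w,r)$,
\begin{equation}\label{length}
\operatorname{length}(\Lambda_t\cap B(w,r))\le 8Nr.
\end{equation}

Let $(\alpha_j)$ be a sequence of foci such that, for all $k$ and $j$, the number of occurrences of $a_j$ among $\alpha_1,\dots,\alpha_k$ differs from $km_j$ by at most a constant $A$. Put $u_k(w)=\prod_{j\le k}(w-\alpha_j)$. The Faber--Walsh polynomial $b_k$ is the polynomial part of $u_k\circ\Phi$ at infinity~\cite[Corollary~3.1]{SL}.

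\begin{theorem}[{\cite{Walsh1958}; see \cite[Theorem~2.3 and (2.7)]{SL}}]\label{thm:walsh}
Every $f$ analytic in $\Omega_t$ has a unique expansion $f=\sum_k f_kb_k$ that converges locally uniformly in $\Omega_t$. For regular $s<t$ its coefficients are
\begin{equation}\label{coef}
f_k=\frac1{2\pi i}\int_{\Lambda_s}\frac{f(\psi(w))}{u_{k+1}(w)}\,dw.
\end{equation}
\end{theorem}

We write $\cP_n$ for the polynomials of degree at most $n$, $\|\cdot\|_S$ for the supremum norm on $S$, and $e_n(f,S)=\min_{p\in\cP_n}\|f-p\|_S$. We will often use the Bernstein--Walsh inequality $|p|\le\|p\|_E\,e^{ng_E}$ for $p\in\cP_n$.

\section{Estimates on lemniscatic domains}\label{s:lem}

In this section we show how fast a function with a zero of high order at infinity decays from one level curve to another. For a point $w$ other than a focus, let $r_1\le\dots\le r_N$ be its distances to the foci and $q_1\le\dots\le q_{N-1}$ its distances to the critical points.

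\begin{lemma}\label{lem:rouche}
We have $r_{i+1}\le C(q_i+r_1)$ for $1\le i\le N-1$.
\end{lemma}

\begin{proof}
Put $y=q_i+r_1$ and $\theta=1+2/m_1$, and suppose that $r_{i+1}>\theta^{2N}y$. One of the $N$ annuli $\theta^{2l}y<|x-w|<\theta^{2l+2}y$, $0\le l<N$, contains no focus. Let $M\ge m_1$ be the sum of the exponents of the foci that it surrounds. On the circle $|x-w|=\theta^{2l+1}y$ we have
\[
\Big|(x-w)\sum_j\frac{m_j}{x-a_j}-M\Big|\le\frac1{\theta-1}<M.
\]
By the argument principle, this circle encloses one critical point fewer than it encloses foci. But it encloses at least $i$ critical points and at most $i$ foci, a contradiction.
\end{proof}

For fixed $s\ge0$ and $g(w)>s$ we define
\[
\rho(w)=\dist(w,L_s)\le r_1,\qquad \gamma(w)=\frac{\prod_i(q_i+\rho(w))}{\prod_j r_j}.
\]
Thus $\gamma$ is a majorant of $|\nabla g|$ without zeros.

\begin{lemma}\label{lem:gamma}
If $h\ge0$ is harmonic in $\widehat\C\setminus L_s$ and $t>s$ is regular, then $\int_{\Lambda_t}h\gamma\,|dw|\le Ch(\infty)$.
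\end{lemma}

\begin{proof}
Fix $w\in\Lambda_t$, and let $\rho=\rho(w)$ and $B=B(w,\rho/4)$. The curve of $\Lambda_t$ through $w$ encloses a focus, so it meets every circle $|x-w|=y$ with $y<\rho/4$. Hence~\eqref{grad} gives
\[
\int_{\Lambda_t\cap B}|\nabla g|\,|dx|\ge\frac{2^{-N}}{\prod_jr_j}\int_0^{\rho/4}\prod_i|q_i-y|\,dy.
\]
On a subset of $[0,\rho/4]$ of measure at least $\rho/8$ we have $|q_i-y|\ge\rho/(16N)$ for all $i$, and therefore $q_i+\rho\le(1+20N)|q_i-y|$. Together with Harnack's inequality this yields
\[
h(w)\gamma(w)\le\frac C{\rho(w)}\int_{\Lambda_t\cap B}h\,|\nabla g|\,|dx|.
\]
For $x\in B$ we have $\rho(x)\le\frac54\rho(w)$ and $|w-x|\le\rho(x)/3$. We integrate over $w\in\Lambda_t$, interchange the integrals and apply~\eqref{length}. The result is at most $C\int_{\Lambda_t}h|\nabla g|\,|dx|=2\pi Ch(\infty)$.
\end{proof}

For use in Section~\ref{s:proj} we allow analytic functions to take values in a finite-dimensional complex normed space. The logarithm of the norm of such a function is subharmonic, and no constant will depend on the space.

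\begin{proposition}\label{prop:out}
Let $\eta$ be analytic in $\C\setminus L$ with $\eta(w)=O(w^{-n-2})$ at infinity, and let $I(t)=\int_{\Lambda_t}\|\eta\|\,|dw|$. Then, for regular $s<t$,
\[
I(t)\le C_1e^{-(n+1-\kappa)(t-s)}I(s),
\]
where $C_1$ depends only on $m_1$.
\end{proposition}

\begin{proof}
Put $T=t-s$. Let $h$ be harmonic in $\widehat\C\setminus L_s$ with boundary values $\|\eta\|/|\nabla g|$, so that $h(\infty)=I(s)/2\pi$. By Lemma~\ref{lem:gamma} it suffices to prove
\begin{equation}\label{point}
\|\eta(w)\|\le Ce^{-(n+1-\kappa)T}h(w)\gamma(w),\qquad w\in\Lambda_t.
\end{equation}
Fix $w$ and write $\rho=\rho(w)$. For $1\le i\le N-1$ we construct a positive continuous function $Y_i$ on $\{g\ge s\}$ such that $\log Y_i$ is harmonic in $\C\setminus L_s$, the quotient $Y_i(\tau)/|\tau|$ has a positive limit at infinity, and
\begin{equation}\label{Y}
Y_i(\tau)\ge q_i+|\tau-w|\quad(\tau\in\Lambda_s),\qquad Y_i(w)\le Ce^{T/M_{i+1}}(q_i+\rho).
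\end{equation}
Let $y=q_i+\rho$.

Suppose first that $y<r_1/2$. A point of $L_s$ nearest to $w$ can be joined within $L_s$ to a focus. So $L_s$ contains a continuum $Q\subset\overline{B(w,2y)}$ of diameter at least $y$, and hence of capacity at least $y/4$~\cite[Theorem~5.3.2]{Ran}. Its Green's function satisfies $g_Q(\tau)\ge\log^+(|\tau-w|/2y)$ and $g_Q(w)\le\log8$. Thus $Y_i=3ye^{g_Q}$ satisfies~\eqref{Y}.

Suppose now that $y\ge r_1/2$, and put $l=i+1$. Then $q_i+r_l\le Cy$ by Lemma~\ref{lem:rouche}. Let $J$ be the set of indices of $l$ foci nearest to $w$, let $M=\sum_{j\in J}m_j\ge M_l$, and define
\[
X(\tau)=\prod_{j\in J}\Big(\frac{|\tau-a_j|}{|w-a_j|}\Big)^{m_j/M},\qquad\text{so that } X(w)=1.
\]
Let $\tau\in\Lambda_s$ and $r=|\tau-w|$. If $r\le2r_l$, then $|\tau-a_j|\le3|w-a_j|$ for $j\notin J$. Since $|U(\tau)/U(w)|=e^{-T}$, it follows that $X(\tau)^M\ge e^{-T}/3$. If $r>2r_l$, then $|\tau-a_j|\ge r/2$ for $j\in J$, and so $X(\tau)\ge r/(2r_l)$. In both cases
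\[
X(\tau)\ge\tfrac12(3e^T)^{-1/M_l}\max(1,r/r_l).
\]
Thus $Y_i=2(3e^T)^{1/M_l}(q_i+r_l)X$ satisfies~\eqref{Y}.

The function
\[
v(\tau)=\|\eta(\tau)\|\,e^{(n+1)(g(\tau)-s)}\,\frac{\prod_j|\tau-a_j|}{\prod_iY_i(\tau)}
\]
is subharmonic in $\C\setminus L_s$ and bounded at infinity. On $\Lambda_s$ we have $\prod_iY_i(\tau)\ge\prod_i|\tau-c_i|$, so $v\le h$ there by~\eqref{grad}. Hence $v(w)\le h(w)$. With~\eqref{Y} and~\eqref{kappa} this is~\eqref{point}.
\end{proof}

\section{On the rate of maximal convergence}\label{s:max}

Let $\sigma$ be a measure with finitely many masses $\sigma_i$ at points $z_i\in E$. The masses may lie in a finite-dimensional normed space. We put
\[
\|\sigma\|=\sum_i\|\sigma_i\|,\qquad H(z)=\sum_i\frac{\sigma_i}{z-z_i},\qquad I(t)=\int_{\Gamma_t}\|H\|\,|dz|.
\]
If $\sigma$ annihilates $\cP_n$, then $H(z)=O(z^{-n-2})$, and Proposition~\ref{prop:out} applies to $\eta=(H\circ\psi)\psi'$ with the same $I$.

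We use the following standard duality~\cite[Chapter~II, \S1]{Singer}. For a finite-dimensional normed space $X$, the distance from $f\in C(E,X)$ to a finite-dimensional subspace is the supremum of $|\int f\,d\sigma|$ over the finitely supported $X^*$-valued measures with $\|\sigma\|\le1$ that annihilate the subspace.

Let $t$ be regular and let $D$ be a component of $\Omega_t$. We denote by $G_z$ its Green's function with pole $z$, and by $\lambda$ its hyperbolic density, normalized to be $1/(1-|x|^2)$ for the unit disk. The function $F_D=H+2\sum_{z_i\in D}\sigma_i\,\partial G_{z_i}$ is analytic on $\overline D$. Since $|2\partial G_z|=|\nabla G_z|$ has integral $2\pi$ over $\partial D$,
\begin{equation}\label{split}
\begin{split}
&\|H\|\le\|F_D\|+\sum_{z_i\in D}\|\sigma_i\|\,|\nabla G_{z_i}|\quad\text{in }D,\\
&\sum_D\int_{\partial D}\|F_D\|\,|dz|\le I(t)+2\pi\|\sigma\|.
\end{split}
\end{equation}
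Below, $\nabla^2$ is the Laplacian and $dS$ is area measure.

\begin{lemma}\label{lem:uch}
Let $F$ be analytic on $\overline D$. Let $v\in C^1(\overline D)$ satisfy $0\le v\le1$ and have a bounded nonnegative Laplacian. Then
\[
\int_D\|F\|\,\frac{\nabla^2v}{\lambda}\,dS\le2e\int_{\partial D}\|F\|\,|dz|.
\]
\end{lemma}

\begin{proof}
Both sides are conformally invariant when $F\,dz$ is treated as a differential, so let $D$ be the unit disk. By approximation we may replace $\log\|F\|$ by a smooth subharmonic function. Then $W=\|F\|e^v$ satisfies $\nabla^2W\ge\|F\|\nabla^2v$, and Green's formula gives
\[
\int_D(1-|x|^2)\nabla^2W\,dS=2\int_{\partial D}W\,|dx|-4\int_DW\,dS\le2e\int_{\partial D}\|F\|\,|dx|.\qedhere
\]
\end{proof}

The next inequality leads inwards. It needs no moment conditions on $\sigma$.

\begin{lemma}\label{lem:in}
There is an absolute constant $C_0$ such that
\[
I(s+\delta)\le C_0\big(\|\sigma\|+I(s+2\delta)\big)
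\]
whenever all levels in $[s,s+2\delta]$ are regular.
\end{lemma}

\begin{proof}
Let $D$ be a component of $\Omega_{s+2\delta}$. The set $D^\circ=D\cap\{g_E>s\}$ is a ring domain. The function $\xi=g_E+ig_E^*$, with $g_E^*$ a harmonic conjugate, maps its universal cover conformally onto the strip $s<\operatorname{Re}\xi<s+2\delta$. Let $\Gamma=D\cap\Gamma_{s+\delta}$.

For $z\in E\cap D$ the function $G_z$ is positive and harmonic in $D^\circ$. On the middle line of the strip its gradient with respect to $\xi$ is therefore at most $2G_z/\delta$. The integral of $G_z\,dg_E^*$ over $D\cap\Gamma_x$ is linear in $x\in[s,s+2\delta]$, has slope $-2\pi$, and vanishes at $x=s+2\delta$. Consequently
\begin{equation}\label{Gz}
\int_\Gamma|\nabla G_z|\,|d\zeta|\le\frac2\delta\int_\Gamma G_z\,dg_E^*=4\pi.
\end{equation}

Next let $u=\max(g_E-s,0)/(2\delta)$. By the Schwarz lemma, $\lambda$ is at most the hyperbolic density of $D^\circ$:
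\begin{equation}\label{hyp}
\lambda\le\frac{\pi|\nabla u|}{2\sin\pi u}\quad\text{in }D^\circ.
\end{equation}
We apply Lemma~\ref{lem:uch} with $v=u^2$, for which $\nabla^2v=2|\nabla u|^2$. Where $1/4<u<3/4$ we have $\nabla^2v/\lambda\ge|\nabla u|/2$. With $J(x)=\int_{\{u=x\}}\|F_D\|\,|d\zeta|$, the coarea formula gives
\[
\int_{1/4}^{3/4}J(x)\,dx\le4e\int_{\partial D}\|F_D\|\,|d\zeta|.
\]
The function $J$ is convex, since it is the integral over one period of the subharmonic function $\|F_D\,d\zeta/d\xi\|$. Thus $J(1/2)\le8e\int_{\partial D}\|F_D\|\,|d\zeta|$. We combine this with~\eqref{split} and~\eqref{Gz} and sum over $D$.
\end{proof}

\begin{proposition}\label{prop:key}
There are constants $\beta$ and $C$, depending only on $m_1$, such that for every $n\ge0$, every $\sigma$ annihilating $\cP_n$ and every regular $t\ge\beta/(n+1)$,
\[
I(t)\le Ce^{-(n+1-\kappa)t}\,\|\sigma\|.
\]
\end{proposition}

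\begin{proof}
By Proposition~\ref{prop:out} it suffices to find one regular level $s'\le\beta/(n+1)$ with $I(s')\le C\|\sigma\|$.

Let $n+1>2\kappa$. Choose $\beta_0>0$ with $C_0C_1e^{-\beta_0/2}\le1/2$, and put $\delta=\beta_0/(n+1)$. One of the $N$ intervals $[(3l+1)\delta,(3l+3)\delta]$, $0\le l<N$, consists of regular levels. Let $s'$ be its midpoint. Lemma~\ref{lem:in} and Proposition~\ref{prop:out} give
\[
I(s')\le C_0\|\sigma\|+C_0I(s'+\delta)\le C_0\|\sigma\|+\tfrac12I(s').
\]
Hence $I(s')\le2C_0\|\sigma\|$, and $s'\le3N\beta_0/(n+1)$.

Let $n+1\le2\kappa$. Take a regular $s'\in[1,2]$, so that $s'\le4\kappa/(n+1)$. For $w\in\Lambda_{s'}$ the disk $B(w,r_1/2)$ avoids $L$, because $g\ge s'-\log2$ in it. Koebe's one-quarter theorem gives $|\psi'(w)|\le8|\psi(w)-z|/r_1$ for $z\in E$, so $\|\eta(w)\|\le8\|\sigma\|/r_1$. Define $\gamma$ with $s=0$. Then $\rho(w)\ge r_1/2$, and Lemma~\ref{lem:rouche} shows that $1/r_1\le C\gamma(w)$. Lemma~\ref{lem:gamma} with $h=1$ now gives $I(s')\le C\|\sigma\|$.
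\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $n\ge0$ and $R=e^t>1$. Then
\[
R^{-(n+1)}\le\sup\big\{e_n(f,E): f\text{ analytic and }|f|\le1\text{ in }\Omega_t\big\}\le CR^{-(n+1-\kappa)},
\]
where $\kappa$ is given by~\eqref{kappa} and $C$ depends only on $m_1$.
\end{theorem}

\begin{proof}
If $t\le\beta/(n+1)$, the upper bound holds with $C=e^\beta$, because $e_n(f,E)\le1$. Otherwise let $\sigma$ be a scalar measure that annihilates $\cP_n$, and let $s\in[\beta/(n+1),t)$ be regular. Then
\[
\Big|\int f\,d\sigma\Big|=\Big|\frac1{2\pi i}\int_{\Gamma_s}fH\,dz\Big|\le Ce^{-(n+1-\kappa)s}\|\sigma\|.
\]
We let $s\to t$ and use duality.

For the lower bound take the Chebyshev polynomial $p$ of $E$ of degree $n+1$. It satisfies $e_n(p,E)=\|p\|_E$ and $|p|\le R^{n+1}\|p\|_E$ in $\Omega_t$.
\end{proof}

Thus, for any accuracy $\varepsilon\in(0,1)$, degree $\log(C/\varepsilon)/\log R+\kappa$ is sufficient. The level $t$ may be critical, so the curves bounding $\Omega_t$ may touch.

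\section{Corrected Faber--Walsh polynomials}\label{s:corr}

Let $f=\sum f_kb_k$ be analytic on $E$. By~\eqref{coef}, the series $\varphi=\sum f_ku_k$ defines an analytic function on $L$. Each $b_k-u_k\circ\Phi$ is analytic outside $E$ and vanishes at infinity. The series of the terms $f_k(b_k-u_k\circ\Phi)$ converges uniformly on $\Gamma_t$ for small $t$. By the maximum principle, $f-\varphi\circ\Phi$ therefore extends analytically to $\widehat\C\setminus E$ and vanishes at infinity.

The map $\varphi\mapsto f$ need not be bounded in the supremum norm, even for $N=1$; see~\cite{Gaier}. Nevertheless it nearly preserves the error of best approximation.

\begin{theorem}\label{thm:trans}
For all such pairs $f,\varphi$ and all $n\ge0$,
\[
\begin{split}
e_n(f,E)&\le C\big(e_n(\varphi,L)+e_{2n+1}(f,E)\big),\\
e_n(\varphi,L)&\le C\big(e_n(f,E)+e_{2n+1}(\varphi,L)\big),
\end{split}
\]
where $C$ depends only on $m_1$. In particular, if $f\in\cP_{2n+1}$, then $e_n(f,E)$ and $e_n(\varphi,L)$ agree up to the factor $C$.
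\end{theorem}

\begin{proof}
Let $p\in\cP_n$ be a best approximation to $\varphi$ on $L$, and $q\in\cP_{2n+1}$ a best approximation to $f$ on $E$. Let $\varepsilon$ be the sum of the two errors. The function
\[
V=q-f+(\varphi-p)\circ\Phi
\]
extends analytically to $\C\setminus E$, and $q-V=O(z^n)$ at infinity. Since $\limsup|V|\le\varepsilon$ at $\partial E$, the maximum principle gives $|V|\le\varepsilon e^{(2n+1)g_E}$.

Let $\sigma$ annihilate $\cP_n$, and take a regular $t$ between $\beta/(n+1)$ and $2\beta/(n+1)$. As $(q-V)H=O(z^{-2})$, Proposition~\ref{prop:key} yields
\[
\Big|\int q\,d\sigma\Big|=\Big|\frac1{2\pi i}\int_{\Gamma_t}VH\,dz\Big|\le C\varepsilon\|\sigma\|.
\]
Hence $e_n(q,E)\le C\varepsilon$, which implies the first inequality. The second follows by interchanging $(E,f,\Phi)$ and $(L,\varphi,\psi)$. Proposition~\ref{prop:key} applies to $L$ because its lemniscatic map is the identity.
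\end{proof}

From now on $C'$ denotes constants that depend only on $m_1$, on $A$, and on an upper bound for
\[
\Delta=\max_{i,j}|a_i-a_j|/\mu.
\]
For $N=1$ we have $\Delta=0$ and can take $A=0$, so these constants are absolute.

If $g(w)\ge0$, then $\mu\le|U(w)|\le r_1^{m_1}r_N^{1-m_1}$ and $r_N\le r_1+\Delta\mu$. Hence $r_N/r_1\le\max(2,(2\Delta)^{1/m_1})$, and it follows that
\begin{equation}\label{uk}
\frac1{C'}\le\frac{|w-a_j|}{|U(w)|}\le C',\qquad \frac1{C'}\le\frac{|u_k(w)|}{|U(w)|^k}\le C'\qquad(g(w)\ge0).
\end{equation}

We define the \emph{corrected Faber--Walsh polynomials} by $\widehat b_0=1$ and
\[
\widehat b_k=b_k-\big(\text{the best approximation to $b_k$ on $E$ from }\cP_{\lfloor k/2\rfloor}\big),\qquad k\ge1.
\]
They are monic, and their coefficients of degree above $k/2$ are those of $b_k$.

\begin{theorem}\label{thm:corr}
There is a constant $C'$ with the following properties.
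\begin{enumerate}
\item We have $\mu^k\le\|\widehat b_k\|_E\le C'\mu^k$ for all $k\ge0$.
\item Let $z_0\in\C\setminus E$ and $R_0=e^{g_E(z_0)}$. If $R_0^k\ge C'$, then
\[
R_0^{-k}\le\|\widehat b_k\|_E\,/\,|\widehat b_k(z_0)|\le C'R_0^{-k}.
\]
\item Every $f$ analytic on $E$ has a unique expansion $f=\sum\widehat f_k\widehat b_k$ with $\limsup|\widehat f_k|^{1/k}<1/\mu$. If $f$ is analytic and $|f|\le1$ in $\Omega_t$, and $R=e^t$, then the series converges locally uniformly in $\Omega_t$, and
\[
\Big\|f-\sum_{k=0}^n\widehat f_k\widehat b_k\Big\|_E\le\frac{C'R^{-n}}{R-1}
\]
whenever the right-hand side is at most $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling we may assume $\mu=1$. The lower bound in part~1 holds for every monic polynomial of degree $k$, and that in part~2 is the Bernstein--Walsh inequality.

For $k\ge1$ and $n=\lfloor k/2\rfloor$, Theorem~\ref{thm:trans} and~\eqref{uk} give
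\[
\|\widehat b_k\|_E=e_n(b_k,E)\le C\|u_k\|_L\le C'.
\]
This proves part~1.

The function $\widehat b_k-u_k\circ\Phi$ is $O(z^{\lfloor k/2\rfloor})$ at infinity, and its upper limit in modulus at $\partial E$ is at most $C'$. Therefore
\[
|\widehat b_k(z_0)-u_k(\Phi(z_0))|\le C'R_0^{k/2}.
\]
Since $|u_k(\Phi(z_0))|\ge R_0^k/C'$, part~2 follows after enlarging $C'$.

For part~3, note that $\Lambda_s$ has length at most $C'e^s$ by~\eqref{length} and~\eqref{uk}. Thus~\eqref{coef} gives $|f_j|\le C_2R^{-j}$ if $|f|\le1$ in $\Omega_t$. Applying this to $\widehat b_k$ and letting $t\to0$, we find
\[
\widehat b_k=b_k+\sum_{j\le k/2}\omega_{jk}b_j\quad(k\ge1),\qquad |\omega_{jk}|\le C_3.
\]
Here $C_2$ and $C_3$ are constants of type $C'$. By part~1, a series $\sum\widehat f_k\widehat b_k$ with geometrically decreasing coefficients converges uniformly near $E$. By Theorem~\ref{thm:walsh}, its sum is $f$ if and only if
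\begin{equation}\label{sys}
\widehat f_j+\sum_{k\ge\max(2j,1)}\omega_{jk}\widehat f_k=f_j,\qquad j\ge0.
\end{equation}
Consider the equations with $j>n$ in the norm $\sup_{j>n}R^j|\widehat f_j|$. The sum defines an operator of norm at most $C_3R^{-n}/(R-1)$. If this is at most $1/2$, there is exactly one solution of finite norm, and $|\widehat f_j|\le2C_2R^{-j}$ for $j>n$. The remaining coefficients are determined by back substitution.

Any two geometrically decreasing solutions of~\eqref{sys} coincide, by the same argument with $R$ close to $1$ and $n$ large. So the coefficients do not depend on $R$ or $n$. The convergence in $\Omega_t$ follows from the Bernstein--Walsh inequality, and the error bound follows from part~1 by summing over $k>n$.
\end{proof}

Part~2 replaces the asymptotic optimality in~\cite[Proposition~3.6]{SL} by optimality within a fixed factor, for all admissible constraint points at once. Part~3 has the form of the classical bound for convex sets. Part~1 also removes the logarithm from the bound in~\cite[Theorem~1]{And}.

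\section{Near-best projections}\label{s:proj}

We now leave the class of analytic functions and look for a linear method that is almost as good as best approximation.

\begin{theorem}\label{thm:proj}
For every $n\ge0$ there is a linear projection $\Pi_n$ of $C(E)$ onto $\cP_n$ with
\[
\|\Pi_n\|\le C'\log(n+2),
\]
where $C'$ depends only on $m_1$ and $\Delta$.
\end{theorem}

\begin{proof}
Assume $\mu=1$. Only $u_{n+1}$ will be used, so we may choose its multiplicities within $1$ of $(n+1)m_j$. Then~\eqref{uk} holds for $k=n+1$ with $A=1$.

\emph{Step 1: reduction.} Take a finite set $Z\subset E$ with $\|p\|_E\le2\|p\|_Z$ for all $p\in\cP_n$. Let $X=\ell^1(Z)$, and let $Y\subset X$ be the annihilator of $\cP_n$. We say that $x\in X$ \emph{represents} $z\in\C$ if $\sum_{\zeta\in Z}x(\zeta)p(\zeta)=p(z)$ for all $p\in\cP_n$.

Lagrange interpolation at $n+1$ points of $Z$ gives an $X$-valued polynomial $\nu$ of degree at most $n$ such that $\nu(z)$ represents $z$ for every $z$. Subtracting a $Y$-valued polynomial of degree at most $n$ preserves this property. Any such polynomial defines a projection by pairing with $f|_Z$, and the norm of the projection is at most the supremum norm of the polynomial on $E$.

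By duality it therefore suffices to prove $|\int\nu\,d\sigma|\le C'\log(n+2)$ for every finitely supported $X^*$-valued $\sigma$ with $\|\sigma\|\le1$ whose restriction to $Y$ annihilates $\cP_n$. Let $H$, $\eta$ and $I$ belong to this $Y^*$-valued restriction.

Put $\delta=1/(n+1)$. As before, there is an interval $[t-\delta,t+\delta]\subset[\beta\delta,(\beta+3N)\delta]$ of regular levels. Proposition~\ref{prop:key} gives $I(t)+I(t+\delta)\le C$.

By the Bernstein--Walsh inequality and the Hahn--Banach theorem, every $\zeta\in\Gamma_{t+\delta}$ is represented by some $P(\zeta)\in X$ with $\|P(\zeta)\|\le C$. We can make $P$ continuous by using $P(\zeta_0)+\nu(\zeta)-\nu(\zeta_0)$ near each $\zeta_0$ and a partition of unity. Extend $P$ harmonically to $\Omega_{t+\delta}$. Then $\|P\|\le C$, and $P-\nu$ takes values in $Y$. So does $\bar\partial P=\bar\partial(P-\nu)$, and $\|\bar\partial P\|\le C\lambda$ in each component of $\Omega_{t+\delta}$.

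Since $|\int P\,d\sigma|\le C$, it remains to estimate
\begin{equation}\label{CP}
\int(P-\nu)\,d\sigma=\frac1{2\pi i}\int_{\Gamma_t}\langle H,P-\nu\rangle\,dz-\frac1\pi\int_{\Omega_t}\langle H,\bar\partial P\rangle\,dS.
\end{equation}
This identity is the Cauchy--Pompeiu formula.

\emph{Step 2: the area integral.} Let $D$ be a component of $\Omega_{t+\delta}$, and $D'=D\cap\Omega_t$. By~\eqref{hyp}, the hyperbolic length of $\partial D'$ is at most $\pi^2(n+1)/2$. In the unit disk we have $\nabla^2\log\lambda=4\lambda^2$ and $|\nabla\log\lambda|\le2\lambda$. The divergence theorem therefore gives $\int_{D'}\lambda^2\,dS\le3(n+1)$.

For $z\in D$, map $D$ onto the unit disk with $z\mapsto0$. There $|\nabla G_z|=1/|x|$ and $G_z\lambda\le|\nabla G_z|$. For $|x|\ge1-1/(n+2)$ we have $|\nabla G_z|\lambda\le4\lambda^2/(n+2)$. Integrating directly over the remaining disk, we obtain
\begin{equation}\label{log}
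\int_{D'}G_z\lambda^2\,dS\le\int_{D'}|\nabla G_z|\lambda\,dS\le\Theta:=C\log(n+2).
\end{equation}
Thus $v(z)=1-(2\pi\Theta)^{-1}\int_{D'}G_z\lambda^2\,dS$ satisfies $0\le v\le1$. Its Laplacian is $\lambda^2/\Theta$ in $D'$ and zero elsewhere. Lemma~\ref{lem:uch} gives
\[
\int_{D'}\|F_D\|\lambda\,dS\le2e\Theta\int_{\partial D}\|F_D\|\,|dz|.
\]
By~\eqref{split} and~\eqref{log}, the area integral in~\eqref{CP} is at most $C\log(n+2)$ in modulus.

\emph{Step 3: the line integral.} On $\Lambda_t$ write
\[
\frac{(P-\nu)\circ\psi}{u_{n+1}}=W_+-W_-,
\]
where $W_+$ and $W_-$ are the inner and outer boundary values of the Cauchy integral of the left-hand side. Both take values in $Y$. The function $u_{n+1}W_-$ is analytic outside $\Lambda_t$ and is $O(w^n)$ at infinity. Hence
\[
\int_{\Gamma_t}\langle H,P-\nu\rangle\,dz=\int_{\Lambda_t}\langle\eta,u_{n+1}W_+\rangle\,dw.
\]
The function $(\nu\circ\psi)/u_{n+1}$ is analytic outside $L$ and vanishes at infinity, so it does not contribute to $W_+$. With $W=(P\circ\psi)/u_{n+1}$ we therefore have
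\[
W_+(w)=W(w)+\frac1{2\pi i}\int_{\Lambda_t}\frac{W(\tau)-W(w)}{\tau-w}\,d\tau.
\]
By~\eqref{uk} and~\eqref{grad}, the quantities $|u_{n+1}|^{\pm1}$ and $|\nabla g|$ are at most $C'$ in the band $|g-t|<\delta$. So this band contains a disk of radius $\delta/C'$ about every point of $\Lambda_t$. Interior gradient estimates give
\[
\|W(\tau)-W(w)\|\le C'\min\big(1,(n+1)|\tau-w|\big),\qquad\tau,w\in\Lambda_t.
\]
The diameter of $\Lambda_t$ is at most $C'$. Splitting the integral into dyadic annuli about $w$ and using~\eqref{length}, we get $\|W_+\|\le C'\log(n+2)$. Hence the line integral in~\eqref{CP} is at most $C'\log(n+2)\,I(t)$ in modulus, and the proof is complete.
\end{proof}

The order $\log n$ cannot be improved in general, since it is necessary for an interval by the Kharshiladze--Lozinski theorem~\cite[Chapter~6]{Cheney}. We do not claim that the $\Pi_n$ are the partial sum operators of a single expansion.

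\section{Two examples}\label{s:ex}

\subsection{Two symmetric components}

Let $E$ consist of two components that are interchanged by $z\mapsto-z$. Then $m_1=m_2=1/2$ and $\kappa=1$, so Theorem~\ref{thm:main} reads
\[
e_n(f,E)\le CR^{-n}\,\|f\|_{\Omega_t}
\]
with an absolute constant, whatever the shape of the components and the width of the gap.

The only critical point of $g$ is the midpoint of the foci. Hence $\Delta=2e^{t_*}$, where $t_*$ is the critical level. For $E=[-1,-h]\cup[h,1]$, Proposition~4.1 of~\cite{SL} gives $\Delta=2\sqrt{(1+h)/(1-h)}$. For the three pairs of disks in~\cite[Section~5.1]{SL}, the convergence factors computed there give $\Delta<2.2$. With the alternating sequence of foci, a single constant in Theorems~\ref{thm:corr} and~\ref{thm:proj} therefore serves for these disks and for all the intervals with $0<h\le1/2$. In particular it does not deteriorate as the gap closes.

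\subsection{A chain of small components}

Finally we show that the delay in Theorem~\ref{thm:main} is the right one. The extremal sets are lemniscates whose components merge one at a time, starting with those of smallest exponent.

\begin{theorem}
Let $N\ge2$, let $m_1,\dots,m_N$ be linearly independent over $\mathbb Q$, and let $\kappa'<\kappa$. Then there is no constant $C$ such that the upper bound of Theorem~\ref{thm:main} holds with $\kappa'$ in place of $\kappa$ for all $n$, all $R$ and all sets $E$ with these exponents.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ with $N\varepsilon<\kappa-\kappa'$. For real $y_1,\dots,y_N$ put
\[
x_j=\frac1{M_j}\Big(j-1+\sum_{i\le j}m_iy_i\Big).
\]
If $y_j=y+\sum_{l=2}^{j-1}1/M_l$ for all $j$, then induction gives $x_j=y+\sum_{l=2}^j1/M_l$. In that case $y_{j+1}=x_j$ and $x_N=y+\kappa$. Lower each $y_j$ by $(j-1)\varepsilon$, and then perturb it by less than $\varepsilon/3$. The new values satisfy
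\begin{equation}\label{xy}
y_{j+1}<x_j\quad(1\le j<N),\qquad y_1\le x_N-\kappa+N\varepsilon.
\end{equation}
By Kronecker's theorem we can choose a large $y$ and the perturbations so that all $n_j=1+m_jy_j$ are positive integers. We fix these numbers and put $n=\sum n_j-2$, so that $x_N=n+1$. In the rest of the proof, constants may depend on the $m_j$ and $n_j$, but not on $t$.

Let $t$ be large, and let $2t=T_1=T_2<T_3<\dots<T_N$, where $T_{j+1}\ge T_j+1$ for $j\ge2$. Define $\ell_1=0$ and $\ell_{j+1}=\ell_j+(T_{j+1}-T_j)/M_j$. Choose $\mu$ so that
\[
T_j=\sum_im_i\ell_{\max(i,j)}-\log\mu
\]
for $j=1$; the identity then holds for every $j$. Take the foci $a_1=0$ and $a_j=e^{\ell_j}$ for $j\ge2$.

The disks $B_j=B(a_j,e^{\ell_j}/4)$ are disjoint. In $\overline{B_j}$ we have $\log|w-a_i|=\ell_{\max(i,j)}+O(1)$ for $i\ne j$, and thus
\begin{equation}\label{loc}
g(w)=T_j+m_j\big(\log|w-a_j|-\ell_j\big)+O(1).
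\end{equation}
For large $t$ we get $g>t$ on every $\partial B_j$. Each component of $L_t$ contains a focus, so $L_t\subset\bigcup B_j$. Hence $E=L$ has $N$ components and the prescribed exponents.

The measure $d\sigma=\frac1{2\pi i}\prod_j(w-a_j)^{-n_j}\,dw$ on $\partial E$ annihilates $\cP_n$. By~\eqref{loc} and~\eqref{length}, its variation in $B_j$ is at most a constant times $V_j$, where
\[
\log V_j=y_jT_j+\ell_j-\sum_in_i\ell_{\max(i,j)}.
\]
Since $\sum_{i\le j}n_i-1=M_jx_j$, we have
\[
\log(V_{j+1}/V_j)=y_{j+1}T_{j+1}-y_jT_j-x_j(T_{j+1}-T_j).
\]
For $j=1$ this is negative, because $y_2<x_1=y_1$. For $j\ge2$ it tends to $-\infty$ as $T_{j+1}\to\infty$, by~\eqref{xy}. We choose $T_3,\dots,T_N$ successively so large that $V_j\le V_1$ for all $j$.

Let $f(w)=w^{n_1-1}$ in $B_1$ and $f=0$ in the other disks. By~\eqref{loc} and the residue theorem, with constants $K_1,K_2>0$,
\[
\|f\|_{\Omega_t}\le K_1e^{y_1(t-T_1)},\qquad\Big|\int f\,d\sigma\Big|=\prod_{i\ge2}a_i^{-n_i}=V_1e^{-y_1T_1},\qquad\|\sigma\|\le K_2V_1.
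\]
With $R=e^t$ and~\eqref{xy} it follows that
\[
\frac{e_n(f,E)}{\|f\|_{\Omega_t}}\ge\frac{R^{-y_1}}{K_1K_2}\ge\frac{R^{-(n+1-\kappa+N\varepsilon)}}{K_1K_2}.
\]
Letting $t\to\infty$ proves the theorem.
\end{proof}

For $N=3$ we have $\kappa=1+1/(m_1+m_2)$, which can be arbitrarily large. So from three components on, no bound of this form can depend on their number alone.

\end{document}
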